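# The Price of a Stable Backup: A Staircase of Rates for Graph Planning with Low-Rank Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Sparse Sampling (GSS) evaluates many decisions against one shared layer of sampled states. Its guarantees assume that backups are stable, meaning that they never amplify errors in the next layer's values. We ask how many states this assumption costs. Consider simulators with $m$-dimensional noise in an $n$-dimensional state space, where $0<m<n$, and $\beta$-Hölder values. Let $k=n-m$. If a backup may amplify errors by a factor $\Lambda$, the smallest layer that attains accuracy $\lambda$ has width $\lambda^{-\theta_J}$, up to one logarithm, where

$$
\theta_J=\frac{k}{\beta}+\frac{2m/(2\beta+m)}{1+\frac{k}{2\beta}+\dots+\left(\frac{k}{2\beta}\right)^{J-1}},\qquad J=\left\lfloor\frac{\Lambda+1}{2}\right\rfloor. \tag{1}
$$

The exponent is a staircase with steps at $\Lambda=3,5,7,\dots$. The lower bound covers nonlinear backups and arbitrarily dependent layers. We then show that planning does not need stability. A planner with unstable backups finds an $\epsilon$-optimal action at horizon $T$ with width $\widetilde O((T/\epsilon)^{\theta_\infty})$, and no adaptive planner has a better accuracy exponent.

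## 1 Introduction

Sparse Sampling plans in arbitrary state spaces at a cost exponential in the horizon (Kearns et al., 2002). Lev-Yehudi and Indelman (2026) avoid this cost with GSS, which replaces the tree by shared layers. Their main theorem applies to every *controlled* graph backup. Such a backup is accurate when given the true next-layer values (their Assumption 3), and it does not expand perturbations of those values in the maximum norm (their Assumption 4).

The second requirement looks harmless, since every weighted average satisfies it. It also looks necessary, since an amplification factor $\Lambda>1$ would put $\Lambda^T$ into their error recursion.

We examine it for the low-rank simulators that GSS handles by kernel smoothing. Each transition then lives on a thin surface, and one layer must serve many surfaces. **How wide must the layer be, and how does the answer depend on the stability of the backup?**

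We find that stability costs nothing in the exponent when the noise has full rank or is absent. At every intermediate rank it costs a polynomial factor, which a planner can avoid paying.

### 1.1 Main Contributions

**Theoretical contribution.** Theorem 1 determines the width exponent for every stability constant. Its case $\Lambda=1$ bounds all controlled backups, including learned ones. No finite stability constant attains the unconstrained exponent.

**Algorithmic contribution.** We construct layers and backups that attain every step of the staircase, for curved surfaces that need not be known when the layer is drawn. Theorem 2 shows that the resulting planner accumulates errors additively despite its instability. Theorem 3 shows that its accuracy exponent is optimal.

### 1.2 Related Work

**Planning with shared states.** Random meshes give polynomial guarantees when transition densities exist and overlap (Rust, 1997; Belomestny et al., 2025). For low-rank simulators, Lev-Yehudi and Indelman (2026) prove that any accuracy is attainable. Substituting a uniform proposal and a box kernel into their bounds gives width $\widetilde O(\lambda^{-2-2k/\beta})$. A full grid gives $\lambda^{-n/\beta}$, as in Chow and Tsitsiklis (1991). Belomestny (2026) finds exact exponents for black-box simulator calls under deterministic transitions, transitions continuous in total variation, and mixtures of the two. Moving surfaces fall outside those classes, and our cost measure is different.

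**Stability in approximation.** Nonexpansive approximators are the classical route to stable dynamic programming (Gordon, 1995). Conflicts between stability and convergence rate are known elsewhere, notably for equispaced approximation of analytic functions (Platte et al., 2011). We know of no earlier tradeoff of the form (1).

**Multilevel Monte Carlo.** The closest mathematical work is Heinrich and Sindambiwe (1999), who determine the complexity of integrating a smooth function over all parallel slices of a cube. The limiting exponent $\theta_\infty$ is the Hölder form of their rate, and our telescoping over scales is their technique. They treat a single integration step, with flat slices and no stability constraint. We also use stratified sampling (Haber, 1966) and shared exponential clocks, as in the Poisson functional representation (Li and El Gamal, 2018).

## 2 Background

**Low-rank simulators:** The state space is $\mathcal S=[0,1)^n$, and $|\cdot|$ is the maximum norm. Fix $1\le m\le n-1$, an integer $K\ge1$, and $\beta\in(0,1]$. Let $\mathcal F$ be the set of maps $f:[0,1)^m\to\mathcal S$ with

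$$
K^{-1}|\xi-\xi'|\le|f(\xi)-f(\xi')|\le K|\xi-\xi'|.
$$

Write $P_f$ for the law of $f(\xi)$ with $\xi$ uniform, and $P_fV=\int V\,dP_f$. Let $[V]_\beta=\sup_{x\ne y}|V(x)-V(y)|/|x-y|^\beta$, and let $\mathcal H=\{V:\|V\|_\infty\le1,\ [V]_\beta\le1\}$. Constants in $\lesssim$ and $\asymp$ depend only on $n,K,\beta$.

**Markov Decision Process (MDP):** We consider undiscounted MDPs with horizon $T$, a finite action set $\mathcal A$, bounded rewards $r_t(s,a)$, and transitions $s'=f_t(s,a,\xi)$ with $f_t(s,a,\cdot)\in\mathcal F$. Thus $V_T^*=0$ and

$$
Q_t^*(s,a)=r_t(s,a)+P_{f_t(s,a,\cdot)}V_{t+1}^*,\qquad V_t^*(s)=\max_aQ_t^*(s,a).
$$

A root action $a$ is $\epsilon$-optimal if $Q_0^*(s_0,a)\ge V_0^*(s_0)-\epsilon$.

**Cost:** *Expanding* a state $s$ at time $t$ gives access to $r_t(s,\cdot)$ and $f_t(s,\cdot,\cdot)$, and hence to all its smoothed transition densities. We count expanded states, which corresponds to the count $N_{\mathrm{GSS}}=TC$ for GSS with width $C$.

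## 3 Multilevel Graph Sampling (MGS)

### 3.1 Shared Layer Structure

Fix a resolution $\mu\in(0,1)$ and a failure level $\delta\in(0,1)$. Let $\lfloor x\rfloor_2$ be the largest integer power of two not exceeding $x$. A *ladder* is a sequence of powers of two

$$
\lfloor\mu^{2/(2\beta+m)}\rfloor_2=h_0\ge h_1\ge\dots\ge h_J=\lfloor\mu^{1/\beta}\rfloor_2.
$$

For $1\le j\le J$, set $M_j=h_{j-1}^{2\beta}/\mu^2$. This is the number of samples needed to average a quantity of size $h_{j-1}^\beta$ to accuracy $\mu$. The definitions give

$$
\mu/2\le h_J^\beta\le\mu,\qquad \tfrac14\le M_j\le M_1\le h_0^{-m}\le2^{m+2}M_1. \tag{2}
$$

Set $\ell_1=h_0$. For $j\ge2$, let $\ell_j\le1$ be the largest power of two with $\ell_j^{-m}\ge M_j$. By (2),

$$
\ell_j\ge h_0,\qquad M_j\le\ell_j^{-m}\le2^{m+2}M_j. \tag{3}
$$

The sampling budgets are

$$
\zeta=\log\frac{4J(K+1)^m}{\delta},\quad R=\lceil J^2\zeta\rceil,\quad \iota=\log\frac{4JRh_0^{-m}}{\delta},\quad N_j=\lceil6\iota K^mh_j^{-k}\ell_j^{-m}\rceil.
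$$

Let $\mathcal D_j$ be the partition of $\mathcal S$ into half-open dyadic *cells* of side $h_j$. A cell $c\in\mathcal D_j$ has center $y_c$ and, for $j\ge2$, a parent $c^\uparrow\in\mathcal D_{j-1}$. Let $\mathcal G$ be the set of all centers at levels $1,\dots,J$.

**Forward pass.** A *draw* at level $j$ gives each cell of $\mathcal D_j$ an independent clock $E_c\sim\mathrm{Exp}(1)$. It keeps the $N_j$ cells with the smallest clocks, or all cells if there are fewer. We make $R$ independent draws at each level. The layer $S\subseteq\mathcal G$ consists of the centers of the kept cells and of their ancestors. If $h_1=h_0$, it also contains all centers of $\mathcal D_1$.

### 3.2 Multilevel Graph Backups

Given values $U$ on the layer, we first clip them along each chain of ancestors. Set $\bar U(c)=U(y_c)$ for $c\in\mathcal D_1$. For $c\in\mathcal D_j$ with $j\ge2$, set

$$
\bar U(c)=\operatorname{median}\left\{\bar U(c^\uparrow)-h_{j-1}^\beta,\ U(y_c),\ \bar U(c^\uparrow)+h_{j-1}^\beta\right\}. \tag{4}
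$$

Define $D_1U(c)=\bar U(c)$, and $D_jU(c)=\bar U(c)-\bar U(c^\uparrow)$ for $j\ge2$.

**Backward pass.** Fix $f\in\mathcal F$. At level $j$, split the noise cube into dyadic *strata* $X$ of side $\ell_j$, and put $p_X(c)=\Pr(f(\xi)\in c\mid\xi\in X)$. In draw $i$, let $c_X^{j,i}$ be the kept cell minimizing $E_c/p_X(c)$, with $E_c/0=\infty$ and a fixed rule for ties. The backup is

$$
\mathsf B_f[U]=\sum_{j=1}^J\frac{\ell_j^m}{R}\sum_{i=1}^R\sum_XD_jU(c_X^{j,i}). \tag{5}
$$

If $h_1=h_0$, we replace the term $j=1$ by the exact sum $\sum_{c\in\mathcal D_1}P_f(c)U(y_c)$.

**Algorithm 1: Multilevel Graph Sampling**

1. Set $S_0=\{s_0\}$. Draw independent layers $S_1,\dots,S_T$, with backups $\mathsf B^1,\dots,\mathsf B^T$.
2. Set $\hat V_T=0$.
3. For $t=T-1,\dots,0$ and each $s\in S_t$, set
$$\hat Q_t(s,a)=r_t(s,a)+\mathsf B^{t+1}_{f_t(s,a,\cdot)}[\hat V_{t+1}],\qquad\hat V_t(s)=\max_a\hat Q_t(s,a).$$
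4. Return an action maximizing $\hat Q_0(s_0,\cdot)$.

## 4 Theoretical Analysis

### 4.1 Settings and Assumptions

We first describe the class of methods to which the staircase applies.

**Definition 1 (Layer scheme).** A layer scheme of width $C$ uses a random seed to choose a set $S\subset\mathcal S$ with $|S|\le C$, and a map $\mathsf B_f:\mathbb R^S\to\mathbb R$ for each $f\in\mathcal F$. All choices are measurable.

- The scheme is **$\lambda$-accurate** if, for every $f\in\mathcal F$ and $V\in\mathcal H$,
$$\Pr\big(|\mathsf B_f[V|_S]-P_fV|>\lambda\big)\le1/4.$$
- The scheme is **$\Lambda$-stable** if, for every seed, $f\in\mathcal F$, $V\in\mathcal H$, and $U\in\mathbb R^S$,
$$|\mathsf B_f[U]-\mathsf B_f[V|_S]|\le\Lambda\|U-V|_S\|_\infty.$$

Let $C^*(\lambda,\Lambda)$ be the smallest width of a scheme with both properties.

For $\Lambda=1$, these are the two conditions defining a controlled backup, required uniformly over $\mathcal H$ and with the known reward removed. We assume neither linearity of the backup nor independence of the states.

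**Proposition 1 (One-step bound).** *For any ladder, the scheme of Section 3 is $(2J-1)$-stable and has width*

$$
C\lesssim J^3\zeta\iota\sum_{j=1}^Jh_j^{-k}M_j. \tag{6}
$$

*Fix $f\in\mathcal F$, a function $V$ with $[V]_\beta\le1$, and a deterministic $U:\mathcal G\to\mathbb R$. Let $\alpha=\max_{\mathcal G}|U-V|$. If $\alpha=0$ or $h_1=h_0$, then with probability at least $1-\delta$,*

$$
|\mathsf B_f[U|_S]-P_fV|\le\alpha+c_0\mu,\qquad c_0=1+(K+1)^{m+1}. \tag{7}
$$

The proof is in Appendix A.1. The coefficient of $\alpha$ in (7) is one, whatever $J$ is. To be amplified, an error has to depend on which states were sampled.

### 4.2 Width Bounds and Implications

**Theorem 1 (Stability staircase).** *Let $J\ge1$ be an integer and $2J-1\le\Lambda<2J+1$. There are constants $c,c'>0$, depending only on $n,K,\beta,\Lambda$, such that for all sufficiently small $\lambda$,*

$$
c\,\lambda^{-\theta_J}\le C^*(\lambda,\Lambda)\le c'\,\lambda^{-\theta_J}\log(1/\lambda).
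$$

The proof is in Appendices A.2 and A.3. The lower bound uses only a fixed list of $O(\lambda^{-k/\beta})$ flat transitions. It therefore also holds when the layer is fitted to the transitions it will serve.

The odd integers arise as follows. If the layer is too small, some surface is surrounded by $J$ nested tubes that each contain few states. A perturbation can equal $1$ away from the surface and climb by $2$ inside each tube. Near the few sampled states, each climb can be cancelled by an undetectable change at the next coarser scale. The perturbation is then at most $1$ in absolute value on the layer, while its mean on the surface is almost $2J+1$.

The exponents decrease strictly to

$$
\theta_\infty=\max\left\{\frac k\beta,\ \frac{2n}{2\beta+m}\right\}.
$$

**Corollary 4.1 (Controlled backups).** *The optimal width exponent of controlled backups is*

$$
\theta_1=\frac k\beta+\frac{2m}{2\beta+m}.
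$$

*Relaxing stability to any $\Lambda<3$ leaves it unchanged, and $\Lambda=3$ strictly lowers it. No finite $\Lambda$ attains $\theta_\infty$.*

**Remark 1 (Extreme ranks).** At $m=0$ and $m=n$, formula (1) does not depend on $J$. It gives the classical unconstrained exponents $n/\beta$ for approximation and $2n/(2\beta+n)$ for randomized integration (Novak, 1988). A grid and the one-level scheme attain them, respectively, and both are $1$-stable.

The table compares width exponents for $\beta=1$. Its second row has the dimensions of the Lunar Lander benchmark used for GSS.

| $(n,m)$ | GSS bound | Grid | $\Lambda=1$ | $\Lambda=3$ | $\Lambda=5$ | $\theta_\infty$ |
|---|---|---|---|---|---|---|
| $(2,1)$ | 4 | 2 | 1.67 | 1.44 | 1.38 | 1.33 |
| $(6,3)$ | 8 | 6 | 4.20 | 3.48 | 3.25 | 3.00 |
| $(10,9)$ | 4 | 10 | 2.64 | 2.09 | 1.94 | 1.82 |

We next show that a planner can use the bottom of the staircase at every depth.

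**Theorem 2 (Planning with unstable backups).** *Suppose $[V_t^*]_\beta\le L$ for $1\le t\le T$, with $L$ known. Let $0<\epsilon\le L$ and $\delta_0\in(0,1)$. With rewards divided by $L$ and a suitable ladder, Algorithm 1 returns an $\epsilon$-optimal root action with probability at least $1-\delta_0$, using width*

$$
C=\widetilde O\big((LT/\epsilon)^{\theta_\infty}\big).
$$

*Here $\widetilde O$ hides constants depending on $n,K,\beta$ and a polynomial in $\log(2LT|\mathcal A|/(\epsilon\delta_0))$.*

The proof is in Appendix A.4. It needs no continuity of the simulator in the state or the action.

**Theorem 3 (Adaptive planners).** *Fix $\theta<\theta_\infty$. Let $T\ge2$ and $\epsilon\le1/64$, with $\epsilon/T$ sufficiently small. Suppose a randomized adaptive planner expands at most $N$ states and returns an $\epsilon$-optimal root action with probability at least $2/3$ on every MDP as in Theorem 2 with $L=1$ and $|\mathcal A|\le(T/\epsilon)^{k/\beta}$. Then $N\ge(T/\epsilon)^\theta$.*

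The proof is in Appendix A.5.

## 5 Conclusion

For low-rank simulators, the best width exponent depends on the stability constant only through the odd integers it has reached. Controlled backups occupy the most expensive step. Independent layers let a planner use the limiting exponent while its errors still add over the horizon.

**Limitations.** We count expanded states rather than arithmetic, and we assume exact cell probabilities. The noise is bounded, and constants may be exponential in the dimension. Theorem 1 concerns layers chosen before their values are seen and leaves a logarithmic gap. The total counts in Theorems 2 and 3 match in the accuracy exponent but differ by a factor of $T$. We report no experiments.

**Future work.** It remains to close the factor of $T$ and to find the corresponding tradeoff for smoothness above one.

## Appendix A: Proofs and Derivations

### A.1 Proof of Proposition 1

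**Stability and width.** The median is nonexpansive in the maximum norm. By induction along ancestors, each $\bar U(c)$ is a $1$-Lipschitz function of $U$. Hence $D_1$ is $1$-Lipschitz and every other $D_j$ is $2$-Lipschitz. Each level of (5) is an average with weights independent of $U$, so $\mathsf B_f$ is $(2J-1)$-Lipschitz.

The draws contribute at most $JR\sum_jN_j$ states. If $h_1=h_0$, the full first level adds $h_0^{-n}\le2^{m+2}h_1^{-k}M_1$ states. Together with (3), this gives (6).

**Unrestricted selection.** In a draw at level $j$, let $\tilde c_X$ minimize $E_c/p_X(c)$ over all cells, kept or not. These ratios are independent exponentials whose rates sum to one. Thus $\tilde c_X$ has law $p_X$, and the minimum is $\mathrm{Exp}(1)$.

The preimage of a cell under $f$ has diameter at most $Kh_j$, so $p_X(c)\le(Kh_j/\ell_j)^m$. Except with probability $e^{-\iota}$, therefore,

$$
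E_{\tilde c_X}\le\pi_j:=\iota(Kh_j/\ell_j)^m.
$$

The number of clocks at most $\pi_j$ is binomial with mean at most $h_j^{-n}\pi_j\le N_j/6$. It reaches $N_j$ with probability at most $(e/6)^{N_j}\le e^{-\iota}$. Outside these two events, $\tilde c_X$ is kept and is the cell selected in (5).

There are at most $JRh_0^{-m}$ selections. They all agree with their unrestricted versions except with probability $2JRh_0^{-m}e^{-\iota}=\delta/2$. It remains to analyze the unrestricted backup.

**Mean.** Level $j$ has mean $\sum_{c\in\mathcal D_j}P_f(c)D_jU(c)$. These means telescope to $\sum_{c\in\mathcal D_J}P_f(c)\bar U(c)$.

Since $[V]_\beta\le1$, clipping leaves $V$ unchanged: $\bar V(c)=V(y_c)$. Nonexpansiveness then gives $|\bar U(c)-V(y_c)|\le\alpha$. Hence the mean is within $\alpha+h_J^\beta\le\alpha+\mu$ of $P_fV$.

**Fluctuation.** Each random term $D_jU(\tilde c_X)$ lies in a deterministic interval of length at most $(K+1)h_{j-1}^\beta$. For $j\ge2$, this follows from (4). Level 1 is random only if $h_1\ne h_0$, in which case $U=V$ on $\mathcal G$ by hypothesis. The claim then holds because the centers of cells meeting $f(X)$ are within $Kh_0+h_1$ of each other.

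Color the strata by their integer coordinates modulo $K+1$. Points in distinct strata of one color are more than $K\ell_j$ apart. Their images are more than $\ell_j\ge h_j$ apart and cannot share a cell. Selections of one color therefore use disjoint sets of clocks and are independent, both within and across draws.

For one level and one color, (5) contains at most $R\ell_j^{-m}$ such terms, each with weight $\ell_j^m/R$. By Hoeffding's inequality, except with probability $2e^{-2R/J^2}\le2e^{-\zeta}$, their weighted sum deviates from its mean by at most

$$
(K+1)h_{j-1}^\beta\ell_j^{m/2}/J\le(K+1)\mu/J.
$$

There are at most $J(K+1)^m$ pairs of a level and a color. The total deviation is thus at most $(K+1)^{m+1}\mu$, except with probability $\delta/2$. This proves (7). ∎

### A.2 Proof of Theorem 1: Upper Bound

Let $q=k/(2\beta)$, $b=2m/(2\beta+m)$, and $G_i=\sum_{l=0}^{i-1}q^l$, with $G_0=0$. Then $\theta_J=2q+b/G_J$. Define the *balanced ladder* by

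$$
x_j=1-\frac{b\,G_{J-j}}{2G_J},\qquad h_j=\lfloor\mu^{x_j/\beta}\rfloor_2.
$$

The $x_j$ increase from $x_0=2\beta/(2\beta+m)$ to $x_J=1$, so this is a ladder. The identity $G_{i+1}=1+qG_i$ gives $2qx_j+2(1-x_{j-1})=\theta_J$. Consequently,

$$
\tfrac14\mu^{-\theta_J}\le h_j^{-k}M_j\le2^k\mu^{-\theta_J}\qquad(1\le j\le J). \tag{8}
$$

Apply Proposition 1 with $\mu=\lambda/c_0$, $\delta=1/4$, and $\alpha=0$. For fixed $J$, $\zeta$ is constant and $\iota=O(\log(1/\lambda))$. The bound follows from (6) and (8). ∎

### A.3 Proof of Theorem 1: Lower Bound

Set

$$
g=\min\{1,\,2J+1-\Lambda\},\quad c_1=\frac1{J(4m+10)},\quad\eta=2^{-m-10}g,\quad\mu=\frac{8\lambda}{c_1g}.
$$

Take $\lambda$ small enough that $\mu<1$, and use the balanced ladder for $\mu$. Suppose that a $\lambda$-accurate, $\Lambda$-stable scheme has width

$$
C\le\frac{\eta}{2^{k+5}J}\,\mu^{-\theta_J}. \tag{9}
$$

We derive a contradiction.

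**A sparsely sampled surface.** Write states as $(u,z)\in[0,1)^k\times[0,1)^m$. Let $a$ range over the centers of the dyadic cubes of side $h_J$ in $[0,1)^k$. The map $\xi\mapsto(a,\xi)$ belongs to $\mathcal F$. Denote its law by $P_a$ and its backup by $\mathsf B_a$.

For $1\le j\le J$, let $\nu_j$ count the layer states in the tube $\{|u-a|<h_j\}$. A given state lies in this tube for at most a fraction $(2h_j)^k$ of the centers $a$. By (8) and (9), the average over $a$ of $\mathbb E\sum_j\nu_j/M_j$ is at most

$$
C\sum_j\frac{(2h_j)^k}{M_j}\le2^{k+2}JC\mu^{\theta_J}\le\eta/8.
$$

Fix an $a$ for which the expectation is at most $\eta/8$. By Markov's inequality, the event

$$
\mathcal E=\Big\{\sum_{j=1}^J\nu_j/M_j\le\eta\Big\}
$$

has probability at least $7/8$.

**A family of value functions.** Let $\phi_0=1$ and $\phi_j(u)=(1-|u-a|/h_j)_+$ for $1\le j\le J$. For vertices $v\in h_0\mathbb Z^m\cap[0,1]^m$, let

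$$
\psi_v(z)=\prod_{i=1}^m(1-|z_i-v_i|/h_0)_+.
$$

The $\psi_v$ sum to one, at most $2^m$ of them are nonzero at any point, and each has integral at most $h_0^m$. For a coefficient array $w=(w_{j,v})$, define

$$
W_w(u,z)=\sum_{j=0}^{J-1}h_j^\beta\phi_j(u)\sum_vw_{j,v}\psi_v(z),\qquad F(u,z)=\mu\Big(1+2\sum_{j=1}^J\phi_j(u)\Big).
$$

A function bounded by $Bh^\beta$ with Lipschitz constant at most $Bh^{\beta-1}$ has Hölder seminorm at most $2B$. If $\|w\|_\infty\le1$, this applies to the $j$th term of $W_w$ with $h=h_j$ and $B=2m+1$. By (2), it applies to $2\mu\phi_j$ with $B=4$. Also $|W_w|+|F|\le3J+1$. Hence both $c_1W_w$ and $c_1(W_w+F)$ belong to $\mathcal H$.

Draw the coefficients independently of each other and of the seed, with density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density, extended by zero, has a weak derivative of $L^2$ norm $\pi/2$. Translating it by $t$ therefore moves it by at most $\pi|t|/2$ in $L^2$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. So for every fixed array $\Delta$,

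$$
\mathrm{TV}\big(\mathrm{Law}(w),\mathrm{Law}(w-\Delta)\big)\le\tfrac\pi2\|\Delta\|_2. \tag{10}
$$

**A perturbation that is small on the layer.** Let $I_j$ be the set of vertices $v$ with $\psi_v(z)>0$ for some layer state $(u,z)$ in tube $j$. Then $|I_j|\le2^m\nu_j$. The function $\chi_j=\sum_{v\in I_j}\psi_v$ takes values in $[0,1]$ and equals one at every layer state in tube $j$. Set $\chi_{J+1}=0$, and define the seed-dependent shift

$$
\Delta_{j-1,v}=2M_j^{-1/2}\,\mathbf 1\{v\in I_j\}\qquad(1\le j\le J).
$$

On $\mathcal E$ we have $\|\Delta\|_2^2\le2^{m+2}\eta\le2^{-8}$, so the bound (10) is less than $1/8$. Since $h_{j-1}^\beta M_j^{-1/2}=\mu$,

$$
(W_{w-\Delta}+F)-W_w=\mu Z,\qquad Z=1+2\sum_{j=1}^J(\phi_j-\phi_{j-1}\chi_j).
$$

Consider a layer state, and let $d$ be the largest index of a tube containing it, with $d=0$ if there is none. At this state, $\chi_j=1$ for $1\le j\le d$ and $\phi_j=0$ for $j>d$. The sum telescopes to

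$$
Z=-1+2\phi_d(1-\chi_{d+1})\in[-1,1]. \tag{11}
$$

On the surface $u=a$, every $\phi_j$ equals one. Using $h_0^m\le1/M_j$, we obtain on $\mathcal E$

$$
P_aZ=2J+1-2\sum_j\int\chi_j\ge2J+1-2^{m+1}\eta\ge\Lambda+g/2. \tag{12}
$$

**The contradiction.** Given the seed, let $\Omega_0$ be the set of arrays with $\|w\|_\infty\le1$ for which $\mathsf B_a$ has error at most $\lambda$ on $c_1W_w$. Define $\Omega_1$ in the same way for $c_1(W_w+F)$. Neither family of functions depends on the seed. Accuracy and Fubini's theorem therefore give $\Pr(w\notin\Omega_i)\le1/4$ for $i=0,1$.

Applying (10) conditionally on the seed gives

$$
\Pr\big(\mathcal E\cap\{w-\Delta\notin\Omega_1\}\big)\le\tfrac14+\tfrac18.
$$

With probability at least $1-\frac18-\frac14-\frac38>0$, the events $\mathcal E$, $w\in\Omega_0$, and $w-\Delta\in\Omega_1$ all hold. Fix such an outcome.

The backup is then accurate on two members of $\mathcal H$ whose difference is $c_1\mu Z$. By stability and (11), its two outputs differ by at most $\Lambda c_1\mu$. With (12), this gives

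$$
c_1\mu(\Lambda+g/2)\le c_1\mu\,P_aZ\le\Lambda c_1\mu+2\lambda.
$$

But $c_1\mu g/2=4\lambda$. Thus (9) is impossible. ∎

### A.4 Proof of Theorem 2

After rescaling, the optimal values have seminorm at most one and the target accuracy is $\epsilon/L$. Set $\mu=\epsilon/(2c_0LT)$. Use the ladder with $h_1=h_0$ that halves at every later step until it reaches $\lfloor\mu^{1/\beta}\rfloor_2$. It has $J\lesssim\log(2/\mu)$ levels. Take

$$
\delta=\frac{\delta_0}{T|\mathcal A|(|\mathcal G|+1)}.
$$

Since $|\mathcal G|\le Jh_J^{-n}$, both $\zeta$ and $\iota$ are logarithmic in the stated parameters.

We have $h_j^{-k}M_j\le4h_j^{2\beta-k}/\mu^2$. The right side is monotone in $h_j$, so it is largest at an end of the ladder. By (2), it is at most $4\max\{h_0^{-n},h_J^{-k}\}\lesssim\mu^{-\theta_\infty}$. The width bound follows from (6).

For the error analysis, extend step 3 of Algorithm 1 to every $s\in\mathcal G\cup\{s_0\}$. This changes none of the values that the algorithm computes. The extended function $\hat V_{t+1}$ depends only on the clocks of layers $t+2,\dots,T$. In particular, it is independent of the clocks that define $S_{t+1}$ and $\mathsf B^{t+1}$.

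Let $\alpha_t$ be the maximum of $|\hat Q_t-Q_t^*|$ over these states and all actions, with $\alpha_T=0$. Then $\max_{\mathcal G}|\hat V_{t+1}-V_{t+1}^*|\le\alpha_{t+1}$. Condition on layers $t+2,\dots,T$ and apply Proposition 1 with $U=\hat V_{t+1}$ and $V=V_{t+1}^*$. A union bound over times, states, and actions shows that, with probability at least $1-\delta_0$,

$$
\alpha_t\le\alpha_{t+1}+c_0\mu\qquad\text{for all }t<T.
$$

Thus $\alpha_0\le\epsilon/(2L)$. In the original units, the returned action loses at most $2L\alpha_0\le\epsilon$. ∎

### A.5 Proof of Theorem 3

Let $\lambda=\epsilon/T$ and $x_0=2\beta/(2\beta+m)$. The affine function $x\mapsto kx/\beta+2(1-x)$ equals $2n/(2\beta+m)$ at $x_0$ and $k/\beta$ at $1$. Fix $x\in(x_0,1)$ at which it exceeds $\theta$, and set

$$
h=\lfloor\lambda^{x/\beta}\rfloor_2,\qquad\varrho=20(m+1)\lambda h^{-\beta}\asymp\lambda^{1-x}.
$$

For small $\lambda$, we have $h\le1/16$, $\varrho\le1/2$, and $h^{-k}\le\lambda^{-k/\beta}$.

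**Instances.** The actions are the $h^{-k}$ centers of the dyadic cubes of side $h$ in $[0,1)^k$. From any state, action $a$ leads to $(a,\xi)$. For each $1\le t<T$, give every dyadic cell $c\subset\mathcal S$ of side $h$ a sign $\sigma_{t,c}\in\{\pm1\}$. For $s=(u,z)$, define $r_0=0$ and

$$
W_t(s)=h^\beta\sum_c\sigma_{t,c}\Big(\frac12-\frac{|s-y_c|}h\Big)_+,\qquad r_t(s,a)=\frac{W_t(s)-|u-a|}2.
$$

The function $W_t$ has oscillation at most $h^\beta$ and Lipschitz constant $h^{\beta-1}$, so $[W_t]_\beta\le1$. Transitions do not depend on the current state, so $[V_t^*]_\beta\le1$.

Each surface $u=a$ meets $h^{-m}$ cells. If $\bar\sigma_{t,a}$ is the average of their signs, then

$$
P_aW_t=\frac{h^\beta\bar\sigma_{t,a}}{2(m+1)}.
$$

Under $\mathbb P_{a^*}$, let the signs be independent, with mean $\varrho$ on the cells meeting $u=a^*$ and mean zero elsewhere. By Hoeffding's inequality, every $\bar\sigma_{t,a}$ is within $\varrho/4$ of its mean except with probability

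$$
2Th^{-k}\exp(-h^{-m}\varrho^2/32)=o(1).
$$

Here we used $T\le1/\lambda$ and $h^{-m}\varrho^2\asymp\lambda^{-2(x/x_0-1)}$. On this event, $P_{a^*}W_t\ge P_aW_t+5\lambda$ for all $t$ and all $a\ne a^*$.

The coordinate $z$ affects neither the transitions nor the differences between action rewards, so it suffices to consider fixed action sequences. Compare a sequence $a_0,\dots,a_{T-1}$ with the constant sequence $a^*$. If it avoids $a^*$ through time $T-2$, it loses at least $5\lambda(T-1)/2>\epsilon$. Otherwise it loses at least $|a_0-a^*|/2$ in switching costs. Hence every $\epsilon$-optimal root action is within $2\epsilon$ of $a^*$.

**Information.** We use the averaging argument of Auer et al. (2002). Let $\mathbb P_0$ make all signs fair. An expansion reveals at most one sign, so the numbers $N_a$ of signs revealed on the surfaces satisfy $\sum_aN_a\le N$. For the planner's transcript, the chain rule gives

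$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le-\tfrac12\log(1-\varrho^2)\,\mathbb E_0N_a\le\varrho^2\,\mathbb E_0N_a.
$$

Any output is within $2\epsilon$ of at most a fraction $4\epsilon+h\le1/8$ of the actions. Averaging over $a^*$ and applying the inequalities of Pinsker and Jensen, we obtain

$$
\frac23-o(1)\le\frac18+\sqrt{\varrho^2h^kN/2}.
$$

Therefore $N\gtrsim h^{-k}\varrho^{-2}\asymp\lambda^{-kx/\beta-2(1-x)}$, which exceeds $\lambda^{-\theta}$ for small $\lambda$. ∎
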